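# Preemptive Priority Queueing Is Within a Constant Factor of Optimal under Stationary, Traffic-Independent Interruptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the delay that priority disciplines can lose, relative to the best possible scheduler, on a link with interruptions. The link is a stable single-server queue with service-resume transmission and i.i.d. packets. Its capacity is any stationary ergodic process independent of the traffic. The cost is the weighted average system time, and the benchmark scheduler knows all future interruptions and arrivals.

For Poisson arrivals and arbitrary packet length distributions, a preemptive multilevel priority policy that ignores the capacity process is within a factor $3+\varepsilon$ of this benchmark. If, in addition, there are finitely many classes whose lengths $T_i$ are new better than used in expectation, the classical preemptive-resume discipline in $c\mu$ order is within a factor 3. This constant is sharp for that discipline. Under the same assumptions, a $c\mu$ discipline in which lower classes can block the link for at most $q$ units of work is within a factor $5+2q/\min_iE[T_i]$. Finally, the multilevel policy is within an absolute constant factor of the benchmark for every stationary ergodic arrival process.

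## I. Introduction

In an opportunistic spectrum access (OSA) network, a link loses its channel whenever a primary user returns or the channel fades. The operating and interruption periods need not be exponential or independent, and the transmission rate may change from one channel to the next. Such a link is usually shared among traffic classes by a priority discipline.

Azarfar, Frigon and Sansò [1] analyzed four priority disciplines for this setting, so that a controller could choose among them. Behind their comparison lies a design question: is any priority discipline close to the best that can be done? A scheduler that predicts the channel can fit packets into the remaining operating time and decide which ones to leave waiting through a long outage. Our objective is to bound the gain from all such strategies, uniformly over the interruption process.

### A. Related Work

The delay of a given discipline under interruptions has been studied since Gaver [2]. General operating periods are treated in [3], [4]. The paper [1] gives mean system times for several classes, with approximations when the operating periods are not exponential. It also introduces the *exceptional non-preemptive* and *preemption in case of failure* disciplines. These works do not compare with an optimal scheduler.

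The $c\mu$ rule is optimal for memoryless lengths and arbitrary arrivals [5]. The Gittins policy is optimal in the M/G/1 queue with general lengths [6]. The closest results that we know for unavailable servers are additive or asymptotic. Glazebrook [7] bounds the additive loss of an index policy in a model that allows certain breakdowns. Hong and Scully [8] bound the additive loss of the Gittins policy with renewal arrivals and setup times, and deduce heavy-traffic optimality. The many-server analysis in [9] assumes asymptotically negligible interruptions.

Worst-case scheduling theory suggests that a multiplicative guarantee should be hard to obtain. For jobs that are all present at time zero, one sequence is within a factor 4 of the optimal weighted completion time under any breakdown pattern, but no constant is possible with release dates [10]. For weighted system time with adversarial jobs, no online algorithm has a constant ratio even on a reliable machine [11], [12]. The $c\mu$ rule has one if it is given a faster server [13].

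We use several known ideas. Our policy is a rounded form of the monotonic Gittins policy [14]. Our lower bound is the prevailing-charge argument of Weber [15], which is closely related to fractional flow time [13] and to the work integral identity of [16]. Lemma 1 is a stationary, averaged variant of the "123 theorem" of Alon and Yuster [17].

### B. Contributions

Throughout, the queue is stable, service resumes after an interruption, and packets are i.i.d. The capacity, the arrival times and the packets are mutually independent. We prove the following bounds on weighted average system time, for every stationary ergodic capacity process, against a scheduler that knows all future capacity and arrivals.

1. With Poisson arrivals, a multilevel priority policy with parameter $b>1$ has ratio at most $3b$ for all length distributions. For finitely many classes whose lengths are new better than used in expectation (NBUE), the preemptive-resume $c\mu$ discipline has worst-case ratio exactly 3 (Theorem 1 and Section V-A).
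2. With Poisson arrivals and NBUE classes, the other three disciplines of [1] have ratio at most $5+2q/\min_iE[T_i]$ in $c\mu$ order, provided that their blocking is bounded by $q$ (Theorem 2).
3. With any stationary ergodic arrival process, the multilevel policy with $b=2$ has ratio at most 2292 (Theorem 3). We have not optimized this constant.

To our knowledge, these are the first constant-factor guarantees for weighted system time under general interruptions. They need no extra speed and hold at every stable load. They do not follow from constant-rate results by a change of clock, because that change also distorts the cost (see Section V-C).

Section II describes the model. Section III proves three inequalities for a single class of traffic, and Section IV applies them to priority queueing. Section V gives examples that mark the limits of the results, and Section VI concludes.

## II. Queue Model

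### A. Link and traffic

The link can transmit $C(s,t]$ units of work during $(s,t]$. Here $C$ is a stationary ergodic random measure on $\mathbb R$ without atoms, with $0<E\,C(0,1]<\infty$. In the model of [1], $C(s,t]$ is the operating time in $(s,t]$. Dependent periods and variable rates are also allowed.

Packets arrive at times $\dots\le t_0\le t_1\le\dots$, which form a stationary ergodic point process of rate $\lambda\in(0,\infty)$. Batches are allowed, and "earlier" means "of smaller index".

Packet $j$ has a length $T_j>0$ and a label $Z_j$ in a standard Borel space. The label is observed on arrival and determines a weight $w_j=w(Z_j)\in(0,\infty)$. It may be a traffic class, an estimate of the length, or the length itself. The pairs $(Z_j,T_j)$ are i.i.d. This sequence, the arrival times and $C$ are mutually independent, and
$$\lambda E[T]<E\,C(0,1].$$
We write $P_z$ and $E_z$ for conditioning on the label $z$.

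Let $P^\circ$ be the Palm law, under which a typical packet has index 0 and arrives at time 0. Under $P^\circ$ the three sources of randomness remain independent, and $C$ and the packet sequence keep their laws. We use two standard formulas [18]. If $\xi_j\ge0$ and $\xi_j(t)\ge 0$ are computed by a fixed rule from the system as seen by packet $j$, with $t$ measured from $t_j$, then for every interval $I$,
$$E\sum_{j:\,t_j\in I}\xi_j=\lambda|I|\,E^\circ\xi_0,\qquad E\sum_j\xi_j(-t_j)=\lambda E^\circ\!\int\xi_0(t)\,dt.\tag{1}$$
Little's law is a case of the second formula. Expectations of nonnegative quantities may be infinite.

### B. Policies and cost

The system starts empty at time 0. A policy divides the capacity among the packets present, and work already transmitted is never lost.

A policy is *admissible* if the service received by packet $j$ up to time $t$ equals $\min(T_j,A_j(t))$, where $A_j(t)$ does not use $T_j$. That is, $A_j(t)$ is a function of $C$, the arrival times, all labels, the other lengths and independent randomization. This covers every policy that learns about $T_j$ only through the label and by serving the packet: take for $A_j(t)$ the service that $j$ would receive if it never finished. Admissible policies may know the whole future of the channel. If the labels contain the lengths, all offline schedules are admissible.

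Let $N^\pi(t)$ be the total weight of the packets present at time $t$ under $\pi$. Define
$$J(\pi)=\limsup_{t\to\infty}\frac1t\int_0^tE N^\pi(s)\,ds,\qquad J^*=\inf_{\pi\text{ admissible}}\ \liminf_{t\to\infty}\frac1t\int_0^tEN^\pi(s)\,ds .$$
In steady state, $J(\pi)$ is $\lambda$ times the mean of weight multiplied by system time.

### C. The multilevel priority policy

Fix a strictly decreasing grid $(\gamma_k)_{k\in\mathbb Z}$ that tends to $\infty$ as $k\to-\infty$ and to 0 as $k\to\infty$. For a label $z$ with weight $w$, let $a_k=a_k(z)$ be the largest maximizer on $[0,\infty]$ of the upper semicontinuous function
$$\varphi_k(a)=wP_z(T\le a)-\gamma_kE_z\min(T,a).$$

Since $\varphi_{k+1}-\varphi_k$ is nondecreasing, $a_k\le a_{k+1}$. Comparing $a_k$ with $0$ and with $\infty$ gives
$$E_z\min(T,a_k)\le w/\gamma_k,\qquad wP_z(T>a_k)\le\gamma_kE_zT.$$
Hence $a_k\to0$ as $k\to-\infty$, and almost surely exactly one of the indicators $I_k=\mathbf 1\{a_{k-1}<T\le a_k\}$ equals 1. Put
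$$s_k=\min(T,a_k),\qquad y_k=s_k-s_{k-1}.$$
We call the $y_k$ units of work between $s_{k-1}$ and $s_k$ *stage $k$* of the packet.

The multilevel policy $\Pi$ places stage $k$ of each packet in queue $k$. Queue $k$ receives all the capacity left unused by the queues of smaller index, and serves its stages in order of packet arrival. In operation, a packet simply moves to a lower priority each time its attained service reaches a threshold $a_k$. The thresholds depend on neither the channel nor the arrival process.

The inequality $\varphi_{k-1}(a_{k-1})\ge\varphi_{k-1}(a_k)$ says that $wE_zI_k\le\gamma_{k-1}E_zy_k$. Write $\Pi_b$ for the policy with grid $\gamma_k=b^{-k}$, where $b>1$. It therefore satisfies
$$wE_zI_k\le b\,\gamma_kE_zy_k\qquad\text{for all }k\text{ and }z.\tag{2}$$

We say that there are *NBUE classes* if the label takes finitely many values $i$ and the generic length $T_i$ of each class satisfies
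$$E(T_i-a)^+\le E[T_i]\,P(T_i>a)\qquad\text{for all }a\ge0.$$
Constant, exponential, Erlang and uniform lengths qualify. The *$c\mu$ order* ranks the classes by decreasing $w_i/E[T_i]$.

For an NBUE class, $\varphi_k(a)\le(w_i/E[T_i]-\gamma_k)E\min(T_i,a)$, with equality at $a=0$ and $a=\infty$. Thus $a_k=0$ if $\gamma_k>w_i/E[T_i]$, and $a_k=\infty$ otherwise. Suppose that the ratios $w_i/E[T_i]$ are distinct, and choose a grid that contains them. Then $\Pi$ is the preemptive-resume discipline in $c\mu$ order, and (2) holds with $b=1$.

## III. Single Traffic Class Analysis

In this section packet $j$ brings work $\sigma_j\ge0$, a fixed function of $(Z_j,T_j)$ with mean $m\le E[T]$. The stationary workload and the unused capacity are
$$V(t)=\sup_{s\le t}\Big(\sum_{i:\,s\le t_i\le t}\sigma_i-C(s,t]\Big),\qquad U(dt)=\mathbf 1\{V(t)=0\}\,C(dt).$$

Let $V^j$ and $U^j$ be the same quantities with $\sigma_j$ replaced by 0. Then $V^j\le V$, the two agree before $t_j$, and $V(t)-V^j(t)=\sigma_j-(U^j-U)(t_j,t]$ for $t\ge t_j$. So for every interval $I$,
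$$U(I)\le U^j(I)\le U(I)+\sigma_j.\tag{3}$$

For $x>0$, define the *completion time*
$$X_j(x)=\inf\{t\ge0:\ U^j(t_j,t_j+t]\ge x\}.$$
If packet $j$ brought work $x$ in place of $\sigma_j$, the queue would first run out of work $X_j(x)$ time units after $t_j$.

On a single path, $X_j$ can have arbitrarily large jumps, because a slightly longer packet may be caught by an interruption. We show that its mean grows in a controlled way.

### A. Completion time from a stationary instant

**Lemma 1.** *Let a locally finite random measure $U$ and a measurable process $B(s)\in[0,\infty)$ be jointly stationary, and put*
$$h(x)=\int_0^\infty P\big(U(0,t]<B(0)+x\big)\,dt.$$
*For every $x>0$ and every integer $n\ge1$,*
$$h(nx)\le\frac{2n+1}{x}\int_0^xh(u)\,du.\tag{4}$$
*In particular, for all $v>0$,*
$$h(v)\le\Big(3+\frac{2v}{x}\Big)\frac1x\int_0^xh(u)\,du\le\Big(3+\frac{2v}x\Big)h(x).\tag{5}$$

*Proof.* Fix a path and a horizon $\theta$. Put $F(t)=U(0,t]$ and $K(s)=F(s)+B(s)$, so that $F\le K$. For $\eta\in[0,1)$, define the cell of a real number $v$ by $\langle v\rangle=\lfloor v/x+\eta\rfloor$. Let $A$ be the area of
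$$\mathcal A=\{(s,t):\ 0<s<t<\theta,\ \langle F(t)\rangle\le\langle K(s)\rangle\}.$$
Let $\alpha_i$ and $\beta_i$ be the amounts of time in $(0,\theta)$ that $K$ and $F$, respectively, spend in cell $i$.

Because $F\le K$, a pair $s<t$ belongs to $\mathcal A$ if $\langle K(s)\rangle=\langle K(t)\rangle$. It also belongs to $\mathcal A$ if $\langle F(s)\rangle=\langle F(t)\rangle$. Hence
$$\tfrac12\sum_i\alpha_i^2\le A,\qquad \tfrac12\sum_i\beta_i^2\le A.$$

If $F(t)<K(s)+nx$, then $\langle F(t)\rangle\le\langle K(s)\rangle+n$. The pairs $0<s<t<\theta$ with $F(t)<K(s)+nx$ therefore have area at most
$$A+\sum_{d=1}^n\sum_i\alpha_i\beta_{i+d}\le A+\frac n2\sum_i(\alpha_i^2+\beta_i^2)\le(2n+1)A.$$

Now choose $\eta$ uniformly. The probability that $\langle v\rangle\le\langle v'\rangle$ is $x^{-1}\int_0^x\mathbf 1\{v<v'+u\}\,du$. Also, $F(t)<K(s)+u$ means $U(s,t]<B(s)+u$. Taking expectations, using stationarity and dividing by $\theta$ gives (4) with $h$ replaced by
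$$h_\theta(u)=\int_0^\theta(1-t/\theta)\,P\big(U(0,t]<B(0)+u\big)\,dt.$$
Let $\theta\to\infty$ and apply monotone convergence. For (5), take $n=\lceil v/x\rceil$ and use the monotonicity of $h$. ∎

### B. Completion time with general arrivals

Lemma 1 applies to Poisson arrivals, because they see the queue at a stationary instant. Other arrivals do not. The next lemma replaces it for amounts of work that are large compared with $m$.

**Lemma 2.** *Let $\delta>0$ satisfy $\delta\ge16m$. For every random variable $B\ge0$ under $P^\circ$,*
$$E^\circ X_0(B+3\delta)\le126\,E^\circ X_0(B+2\delta).$$

*Proof.* Fix $\ell>0$. Call packet $j$

- *small* if $\sigma_j\le\delta$;
- *slow* if $U^j(t_j,t_j+\ell]<2\delta$, that is, if $X_j(2\delta)>\ell$;
- *stranded* if $U^j(t_j,t_j+\ell]>0$ and $U^j(t_j+\ell,t_j+9\ell]<\delta$.

Let $p(\ell)$ and $p'(\ell)$ be the Palm probabilities of being slow and of being stranded. The definitions give
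$$P^\circ\big(X_0(B+3\delta)>9\ell\big)\le P^\circ\big(X_0(B+2\delta)>\ell\big)+p'(\ell).\tag{6}$$
We bound $p'(\ell)$ by counting, under the stationary law, the stranded packets that arrive in $[0,\ell)$.

*Step 1: the packets that use the capacity.* Suppose that $j$ is the $r$th arrival in $[0,\ell)$ and is stranded. Then $V^j$ has a zero in $(t_j,2\ell]$, and $U^j(2\ell,9\ell]<\delta$. Let $\beta$ be the supremum of these zeros. Then $U^j(\beta,9\ell]<\delta$. Put
$$\mathcal B=\{i:\ \beta\le t_i\le8\ell\}.$$

Every small packet $i\in\mathcal B$ is slow, because (3) gives
$$U^i(t_i,t_i+\ell]\le U(t_i,t_i+\ell]+\sigma_i\le U^j(\beta,9\ell]+\delta<2\delta.$$
In the queue without $j$, all work that arrived before $\beta$ is finished by time $\beta$. Therefore
$$C(2\ell,8\ell]<\delta+\sum_{i\in\mathcal B}\sigma_i.\tag{7}$$

List all packets that have arrived by time $8\ell$, latest first, and let $\xi_1,\xi_2,\dots$ be their works. Given the arrival times and $C$, these are i.i.d. copies of $\sigma$. The list does not depend on $j$, and $\mathcal B$ is an initial segment of it. Let $n_r$ be the position of the $r$th small packet in the list.

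*Step 2: the packet in position $n_r$ belongs to $\mathcal B$.* In this case it is slow and arrives in $[0,8\ell]$. Different values of $r$ give different packets. By (1), the expected number of stranded $j$ in this case is at most $8\lambda\ell\,p(\ell)$.

*Step 3: it does not belong to $\mathcal B$.* In this case the sum in (7) is at most $\sum_{n<n_r}\xi_n$. Define
$$Q_r=\sum_{n=1}^{r-1}\xi_n,\qquad Q_r'=\sum_{n=r}^{2r-2}\xi_n,\qquad G=\sum_{n\ge1}\xi_n\,\mathbf 1\Big\{\#\{i<n:\xi_i>\delta\}\ge\tfrac{n-1}2\Big\}.$$
If $2r-2<n<n_r$, at most $r-1\le(n-1)/2$ of the first $n-1$ packets are small, so $\xi_n$ is counted in $G$. The sum in (7) is thus at most $Q_r+Q_r'+G$.

Markov's inequality gives $P(\sigma>\delta)\le1/16$. Since $\xi_n$ is independent of its indicator,
$$E[G]\le m\sum_{n\ge0}2^n\,16^{-n/2}=2m\le\delta/8.$$

By (7), at least one of the following events occurs:
$$C(2\ell,4\ell]<Q_r,\qquad C(4\ell,6\ell]<Q'_r,\qquad C(6\ell,8\ell]<\delta+G.$$

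Condition on the arrival times. The measure $C$ is stationary and independent of the traffic. Hence each of the first two events has the same probability as
$$\big\{C(0,2\ell]<\text{total work of the }r-1\text{ arrivals that precede }j\text{ in }[0,\ell)\big\}.$$
On this event $V^j>0$ throughout $[t_j,2\ell]$, so $j$ is slow. After summing over $j$, the first two events contribute at most $2\lambda\ell\,p(\ell)$ in expectation. The third contributes at most $\lambda\ell\,P(C(0,2\ell]<\delta+G)$, where $G$ is independent of $C$.

*Step 4: integration.* Steps 2 and 3 and formula (1) give
$$p'(\ell)\le10\,p(\ell)+P\big(C(0,2\ell]<\delta+G\big).$$
Put $\tau(v)=\int_0^\infty P(C(0,t]<v)\,dt$. The last term has integral $\frac12E\,\tau(\delta+G)$ over $\ell\in(0,\infty)$. Apply (5) to the measure $C$, with the process $B(s)\equiv0$ and $x=2\delta$:
$$\tfrac12E\,\tau(\delta+G)\le\tfrac12\big(3+\tfrac98\big)\tau(2\delta)\le3\tau(2\delta).$$
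Since $U^0\le C$, we have $\tau(2\delta)\le E^\circ X_0(2\delta)=\int_0^\infty p(\ell)\,d\ell$. Therefore
$$\int_0^\infty p'(\ell)\,d\ell\le13\,E^\circ X_0(2\delta)\le 13\,E^\circ X_0(B+2\delta).$$
Integrating (6) gives the factor $9(1+13)=126$. ∎

### C. Busy periods

The last inequality will handle the amounts of work that are too small for Lemma 2.

**Lemma 3.** $m\,P(V(0)>0)\le8\,EV(0)$.

*Proof.* Assume $m>0$. Under $P^\circ$, let $g=t_1-t_0$. Applying (1) to the most recent arrival gives, for every function $f\ge0$,
$$Ef(V(0))=\lambda\int_0^\infty E^\circ[f(V(s));\,g>s]\,ds.\tag{8}$$

If $g>2s$ and $V(2s)>0$, then $V(s)>C(s,2s]$. So either $V(s)>m/2$ or $C(s,2s]<m/2$. By (8), independence and the stationarity of $C$,
$$P(V(0)>0)\le2P(V(0)>m/2)+2\lambda\int_0^\infty P^\circ(g>s)\,P\big(C(0,s]<m/2\big)\,ds.$$

The first term is at most $4EV(0)/m$. For the second, $V(s)\ge(\sigma_0-C(0,s])^+$ gives
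$$E^\circ[V(s);\,g>s]\ge\frac m2\,P^\circ(g>s)\,P\big(C(0,s]<m/2\big).$$
By (8), the second term is also at most $4EV(0)/m$. ∎

## IV. Priority Queueing

Consider the stationary version of $\Pi$. The total work $V_k$ in the queues of index at most $k$ is the workload of Section III with $\sigma=s_k$. Write $X^{[k]}$ for the corresponding completion time $X_0$. Let $B_k$ be the work of earlier packets that the typical packet finds in queue $k$.

Take $a_{k-1}<u\le s_k$, and consider the following work:

- the stages up to $k-1$ of all other packets;
- stage $k$ of the earlier packets;
- the first $u$ units of the typical packet.

This work has priority over everything else, and the last of the $u$ units has the lowest priority within it. The typical packet therefore reaches attained service $u$ when this work first runs out, which happens at time
$$X^{[k-1]}(B_k+u).\tag{9}$$
Neither $X^{[k-1]}$ nor $B_k$ involves the label or the length of that packet. Starting the system empty only removes work, so the stationary system times are upper bounds for those of the system started empty.

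Define the nondecreasing function $H_k(u)=E^\circ X^{[k-1]}(B_k+u)$ for $u>0$, and put
$$M_k=\lambda E\int_0^{y_k}H_k(a_{k-1}+u)\,du,\qquad L_k=\lambda E\big[y_kH_k(a_{k-1}+y_k)\big].\tag{10}$$
Empty stages contribute zero. By (1) and (9), $M_k$ is the mean *remaining* work in queue $k$. Likewise, $L_k$ is the mean total *original* length of the unfinished stages in that queue.

Since $EV_k=\sum_{i\le k}M_i$, we may define
$$\Phi=\sum_k\gamma_kM_k=\sum_k(\gamma_k-\gamma_{k+1})\,EV_k.\tag{11}$$

### A. Cost bounds

**Lemma 4.** *For every grid, $J^*\ge\Phi$.*

*Proof.* Fix an admissible policy $\pi$, a time $t$ and a packet $j$ that has arrived by $t$. Condition on everything except $T_j$, so that $a=A_j(t)$ and $z=Z_j$ are fixed.

Put $a'=\max(a,a_{k-1})$. If $a'<a_k$, the inequality $\varphi_k(a_k)\ge\varphi_k(a')$ reads
$$wP_z(a'<T\le a_k)\ge\gamma_kE_z\big[\min(T,a_k)-\min(T,a')\big].$$
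The bracket is the unserved part of stage $k$. If $a'\ge a_k$, that part is zero. The left sides sum over $k$ to at most $wP_z(T>a)$, which is the expected contribution of $j$ to $N^\pi(t)$.

Let $V_k^\pi(t)$ be the unserved work in stages up to $k$ under $\pi$. Summing over packets and rearranging as in (11) gives
$$EN^\pi(t)\ge\sum_k(\gamma_k-\gamma_{k+1})\,EV^\pi_k(t).$$

For each $s\in(0,t]$, $V_k^\pi(t)$ is at least the work of these stages that arrives in $[s,t]$, minus $C(s,t]$. By stationarity, the mean of the supremum of this bound over $s$ increases to $EV_k$ as $t\to\infty$. Monotone convergence gives $\liminf_tEN^\pi(t)\ge\Phi$. ∎

**Lemma 5.** *If (2) holds, the stationary cost of $\Pi$, and hence $J(\Pi)$, is at most $b\sum_k\gamma_kL_k$.*

*Proof.* By (1) and (9), the stationary cost is $\lambda\sum_kE[wI_kH_k(s_k)]$.

Fix $z$ and $k$ with $E_zy_k>0$, since the other terms vanish. Let $E'$ denote expectation given $z$ and $T>a_{k-1}$. On this event, $I_k$ is a nonincreasing function of $T$, while $y_k$ and $H_k(s_k)$ are nondecreasing. Chebyshev's association inequality, used twice, gives
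$$E'[I_kH_k(s_k)]\le E'[I_k]\,E'[H_k(s_k)]\le\frac{E'[I_k]}{E'[y_k]}\,E'[y_kH_k(s_k)].$$
Infinite values are covered by truncating $H_k$.

By (2), $wE'[I_k]/E'[y_k]\le b\gamma_k$. Multiply by $\lambda wP_z(T>a_{k-1})$, average over $z$ and sum over $k$. ∎

It remains to compare $L_k$ with $M_k$.

### B. Preemptive disciplines with Poisson arrivals

**Theorem 1.** *In the model of Section II, let the arrivals be Poisson.*

*(a) For all length distributions and every $b>1$, $J(\Pi_b)\le3b\,J^*$.*

*(b) With NBUE classes, the preemptive-resume discipline in $c\mu$ order has cost at most $3J^*$.*

*Proof.* Under $P^\circ$, the packets other than packet 0 form the stationary marked Poisson process. Fix $a\ge0$. Then $u\mapsto H_k(a+u)$ is the function $h$ of Lemma 1, with $U$ the unused capacity of $V_{k-1}$ and $B(s)=V_k(s)-V_{k-1}(s)+a$.

With $n=1$, that lemma gives
$$y\,H_k(a+y)\le3\int_0^yH_k(a+u)\,du\qquad\text{for all }y>0.$$
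So $L_k\le3M_k$ by (10). Lemmas 4 and 5 now bound the stationary cost by $3b\,\Phi\le3b\,J^*$, which proves (a).

When the ratios $w_i/E[T_i]$ are distinct, Section II-C allows $b=1$, which proves (b). Ties may be broken in any fixed way. Indeed, multiplying the weights by suitable factors in $[1,1+\varepsilon]$ makes the chosen order strict and changes every cost by a factor of at most $1+\varepsilon$. ∎

Part (b) also describes how much traffic differentiation any scheduler can provide. Let $\lambda_i>0$ be the rate of class $i$. Define its mean system time as the upper long-run average of its expected population, divided by $\lambda_i$.

**Corollary 1.** *Assume Poisson arrivals and NBUE classes. Suppose that an admissible policy attains finite mean system times $d_1,\dots,d_N$. Then some random choice of a preemptive-resume priority order attains mean system times at most $3d_1,\dots,3d_N$ simultaneously.*

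*Proof.* Let $d_i^o$ be the stationary mean system times under the order $o$. For every positive weight vector, the proof of Theorem 1(b) shows that its $c\mu$ order satisfies $\sum_iw_i\lambda_i(d_i^o-3d_i)\le0$. Every order is the $c\mu$ order of some weights, so all $d_i^o$ are finite. By continuity, $\min_o\sum_iw_i\lambda_i(d_i^o-3d_i)\le0$ for all nonnegative weights. The minimax theorem gives the required distribution over orders. ∎

### C. Non-preemptive disciplines and preemption in case of failure

Number the classes in $c\mu$ order. We say that a discipline has *blocking at most $q$* if:

- it wastes no capacity while a packet is present;
- it serves each class in order of arrival;
- for each $i$, during any interval in which packets of classes $1,\dots,i$ are continuously present, the other classes receive at most $q$ units of service.

The non-preemptive and exceptional non-preemptive disciplines of [1] have this property if all lengths are at most $q$. Preemption in case of failure reapplies the priorities after every interruption. It has the property if all lengths are at most $q$, and also if every operating period carries at most $q$ units of capacity.

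**Theorem 2.** *In the model of Section II, assume Poisson arrivals and NBUE classes. Every discipline $\pi$ in $c\mu$ order with blocking at most $q$ satisfies*
$$J(\pi)\le\Big(5+\frac{2q}{\min_iE[T_i]}\Big)J^*.$$

*Proof.* As in Theorem 1, we may assume that the ratios $w_i/E[T_i]$ are distinct and belong to the grid. Let $\gamma_k=w_i/E[T_i]$.

Consider a class $i$ packet of length $T$. Let $s$ be the start of the period of continuous presence of classes $1,\dots,i$ that contains its arrival. At every time $t$ after its arrival and before its departure, $C(s,t]$ is less than the sum of:

- the work of classes $1,\dots,i-1$ that arrives in $[s,t)$;
- the work of earlier class $i$ packets that arrive from time $s$ on;
- $T+q$.

Thus the work described before (9), with $u=T+q$, cannot have run out by time $t$. The system time of the packet is therefore at most $X^{[k-1]}(B_k+T+q)$, evaluated for that packet.

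Apply (5) with $x=E[T_i]$, and then Jensen's inequality to the convex function $v\mapsto\int_0^vH_k$:
$$E\,H_k(T_i+q)\le\Big(5+\frac{2q}{E[T_i]}\Big)\frac1{E[T_i]}\int_0^{E[T_i]}\!H_k\le\Big(5+\frac{2q}{E[T_i]}\Big)\frac1{E[T_i]}\,E\!\int_0^{T_i}\!H_k .$$
Multiplying by $\lambda_iw_i$ shows that class $i$ costs at most $(5+2q/E[T_i])\gamma_kM_k$. Sum over the classes and use Lemma 4. ∎

It was observed numerically in [1] that preemption in case of failure performs almost like full preemption when the operating periods are short. For bounded operating periods, Theorem 2 gives a guarantee of this kind against all admissible policies, however long the interruptions are.

### D. General arrival processes

**Theorem 3.** *In the model of Section II, with any stationary ergodic arrival process and any length distributions,*
$$J(\Pi_2)\le2292\,J^*.$$

*Proof.* Put $m_k=E[s_k]$. Call a nonempty stage $k$ *long* if $y_k\ge48m_k$, and *short* otherwise.

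Consider a long stage of length $y$ that starts at $a=a_{k-1}$. Apply Lemma 2 with $\sigma=s_{k-1}$, $\delta=y/3\ge16m_{k-1}$ and $B=B_k+a$. Since $H_k$ is nondecreasing,
$$y\,H_k(a+y)\le126\,y\,H_k(a+2y/3)\le378\int_0^yH_k(a+u)\,du.$$
So the long stages contribute to $L_k$ at most 378 times their contribution to $M_k$.

Queue $k$ is served in order of arrival, so at most one of its stages is partly served at any time. The total original length of its unfinished short stages therefore exceeds their remaining work by at most $48m_k\mathbf 1\{V_k>0\}$. By Lemma 3 with $\sigma=s_k$, this excess has mean at most $384\,EV_k$. Hence
$$L_k\le378\,M_k+384\,EV_k.$$

For $\gamma_k=2^{-k}$, equation (11) gives $\sum_k\gamma_kEV_k=2\Phi$. Lemmas 5 and 4 then yield
$$J(\Pi_2)\le2\,(378+768)\,\Phi\le2292\,J^*.\qquad∎$$

## V. Examples

### A. The factor 3 is sharp

Two classes with constant lengths and a periodic channel suffice. Let $n$ be a large integer. Operating periods of length $1/n$ alternate with interruptions of length $R=1-1/n$, with a uniform random phase. The link transmits at rate $n$, so each operating period carries one unit of work. Fix $b>1$ and take:

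| Class | Poisson rate | Length | Weight |
|---|---|---|---|
| 1 | $n$ | $n^{-3}$ | $b\,n^{-3}$ |
| 2 | $1/n$ | $1$ | $1$ |

Both the $c\mu$ discipline and $\Pi_b$ give priority to class 1. A class 2 packet arrives during an interruption with probability $R$, and then waits $R/2$ on average for its end. With probability $1-e^{-nR}$, a class 1 packet arrives during the same interruption. In that case the class 2 packet cannot finish in the next operating period and waits through a second interruption. The cost is therefore at least $(3/2-o(1))/n$.

Now consider a gated policy, which in each operating period serves only the packets present at its start. It sends the oldest class 2 packet if there is one, and class 1 packets otherwise.

The work at successive gates satisfies $W'=(W-1)^++\Delta$. The inputs $\Delta$ are i.i.d., with mean $\rho=n^{-1}+n^{-2}$ and variance $O(1/n)$. Kingman's bound [19] gives
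$$E(W-1)^+\le\frac{\operatorname{Var}\Delta}{2(1-\rho)}=O(1/n).$$

A class 2 packet thus finds on average $O(1/n)$ packets of its class ahead of it at its first gate. Its mean system time is at most $1/2+O(1/n)$.

A class 1 packet leaves no later than the period that follows the first gate with $W\le1$. Starting from work $W$, the mean number of further periods until that gate is at most $W/(1-\rho)$, by Wald's identity. Its mean system time is therefore $O(1)$.

The gated policy costs at most $(1/2+o(1))/n+O(n^{-2})$. As $n\to\infty$, the ratio of the two costs has lower limit at least 3. So the constant in Theorem 1(b) is sharp, and no $\Pi_b$ has worst-case ratio below 3.

### B. The unrounded $c\mu$ rule fails without Poisson arrivals

Let the link have constant rate 1. Packets arrive at times $0,1,\dots,n-1$ of each period of length $n+2$, with a uniform random phase. Weights equal 1. Lengths are known and uniform on $(1,1+1/n)$.

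The unrounded $c\mu$ rule gives priority to the smallest original length. For $0\le i<t\le n$, packet $i$ is present throughout $(t-1,t)$ if it is longer than packets $i+1,\dots,t-1$. This has probability $1/(t-i)$. The cost per period is therefore at least
$$\sum_{t=1}^n\sum_{d=1}^t\frac1d\sim n\ln n.$$

In arrival order, every packet leaves within two time units, at a cost of at most $2n$ per period. The ratio is unbounded, which explains the rounded priorities in Theorem 3.

### C. Independence of the channel and the traffic is needed

Take a period of length $R+2$ with a uniform random phase. The rate is 1 during the first time unit, 0 during the next $R$ units, and 3 during the last unit. Two packets arrive at the start of every period, so the arrivals are synchronized with the channel. The known length and weight of a packet are $(1,1)$ with probability $\varepsilon<1/2$, and $(\varepsilon^2,2\varepsilon^2)$ otherwise.

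The policy $\Pi_2$ serves short packets first. With probability $2\varepsilon(1-\varepsilon)$, this leaves a single long packet waiting through the interruption. Serving long packets first costs only $(\varepsilon^2+4\varepsilon^3)R+O(1)$ per period. Letting $R\to\infty$ and then $\varepsilon\to0$ makes the ratio unbounded.

So joint stationarity cannot replace independence in Theorem 3. For the same reason, the theorem cannot be obtained by fixing the capacity path and applying a bound for arbitrary arrivals.

## VI. Conclusion and Future Work

For a stable link with i.i.d. packets, service-resume transmission and a stationary ergodic channel independent of the traffic, perfect prediction of the channel improves weighted average system time by at most a constant factor. With Poisson arrivals, a fixed multilevel priority policy is within $3+\varepsilon$ of the optimum. With NBUE classes as well, the worst-case loss of the ordinary preemptive $c\mu$ discipline is exactly 3.

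We have shown that 3 is sharp for these disciplines, but not that it is the best ratio among all policies that ignore the channel. Other open problems are the best constant for general arrivals, the ratio of the exact Gittins policy, and links on which an interrupted packet must be retransmitted.
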